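# Gaussian isoperimetric and Ehrhard–Borell inequalities, with error terms, for unbounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We prove that a sum of independent centered random vectors with square-integrable envelopes satisfies the Gaussian isoperimetric inequality and the Ehrhard–Borell inequality for *arbitrary measurable sets*, up to an error in probability and an enlargement in the supremum norm. The enlargement is governed by the Rademacher average of a sparse subsample. At a fixed small probability error, its order is optimal in the worst case among bounded iid processes with a given growth of the expected supremum. For iid summands obeying the uniform law of large numbers, hence in every separable Banach space, both errors vanish on the scale $\sqrt n$, whether or not a central limit theorem holds. If such summands are also symmetric, an asymptotic Gaussian correlation inequality holds. We also prove a Fuk–Nagaev type inequality, with the optimal Gaussian term, for Lipschitz functionals which need not be convex.

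*Keywords:* empirical processes, Gaussian isoperimetry, Ehrhard–Borell inequality, martingale method, coupling.

2020 *Mathematics Subject Classification:* 60E15, 60B12.

## 1. Introduction

Fix a countable set $\mathcal T$. We equip $\ell^\infty(\mathcal T)$ with the norm $\|x\|:=\sup_t|x_t|$ and the $\sigma$-field generated by the coordinates. Its closed unit ball is denoted by $B$. Consider independent random vectors $X_k=(X_{k,t})_{t\in\mathcal T}$, $1\le k\le n$, and put $M_k:=\|X_k\|$. Our standing assumption is

$$\mathbb E[X_{k,t}]=0\quad\text{and}\quad \mathbb E[M_k^2]<\infty\qquad\text{for all }k\text{ and }t.\tag{1.1}$$

The empirical process, its weak variance and its Cameron–Martin ball are

$$S_n:=\sum_{k=1}^nX_k,\qquad \sigma_n^2:=\sup_{t\in\mathcal T}\mathbb E[S_{n,t}^2],\qquad \mathcal K_n:=\big\{\mathbb E[\xi S_n]:\mathbb E[\xi^2]\le1\big\}.$$

Expectations of vectors are taken coordinatewise. Note that $\mathcal K_n\subset\sigma_nB$, and that $\mathcal K_n=\sqrt n\,\mathcal K_1$ in the iid case. Separable Banach spaces are covered by taking for $\mathcal T$ a countable norming set of linear functionals.

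We ask how much of the geometry of Gaussian measures the law of $S_n$ retains when no Gaussian approximation of $S_n$ is available.

For a supremum $Z=\sup_t(S_{n,t}+c_t)$, part of the answer is known. Talagrand's inequality [Tal96], in the forms due to Bousquet [Bou03] and to Klein and Rio [KR05], gives Gaussian-type tail bounds for bounded centered processes. Marchina [Mar21] treats unbounded and non-centered iid processes. His Gaussian term is $(\sigma_n+\sqrt{V_n})\sqrt{2\log(1/u)}$, and he observes that $V_n=o(n)$ under the sole uniform law of large numbers.

These results rely on the convexity of the supremum. Similarly, the convex distance inequality [Tal95] brings $S_n$ close to the convex hull of a set, not to the set itself. For a non-convex statistic, such as a minimum distance $\inf_\theta\|S_n+c(\theta)\|$ or a difference of two suprema, the usual martingale bounds involve $\sum_k\mathbb E[M_k^2]$ instead of $\sigma_n^2$. Gaussian approximations of suprema, for their part, need entropy conditions [CCK16] or control of moduli of continuity [Gie23].

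We show that neither convexity nor such conditions are needed. Here is a consequence of our main theorem (see Corollary 3.1), with $\Phi$ the standard normal distribution function. For iid centered square-integrable vectors in any separable Banach space, there is a sequence $u_n\to0$ such that, for every Borel set $A$, every real $a$ and every $h\ge0$,

$$\mathbb P\Big(\frac{S_n}{\sqrt n}\in A\Big)\ge\Phi(a)+u_n\ \Longrightarrow\ \mathbb P\Big(\frac{S_n}{\sqrt n}\in A+h\mathcal K_1+u_nB\Big)\ge\Phi(a+h)-u_n .$$

This holds even when $\|S_n\|/\sqrt n\to\infty$ and no Gaussian measure on the space has the covariance of $X_1$.

### 1.1. Quantiles and Conditional Value-at-Risk

For an integrable real random variable $Z$, we write, as in [Mar21],

$$Q_Z(u):=\inf\{z:\mathbb P(Z>z)\le u\},\qquad \widetilde Q_Z(u):=\frac1u\int_0^uQ_Z(s)\,ds .$$

We use the following standard facts (see [Pin14] and [Mar21, Sections 1.1 and 3.1]). The functional $\widetilde Q_Z(u)$ dominates $Q_Z(u)$ and is monotone and subadditive in $Z$. It is the supremum of the expectations of $Z$ under the probabilities with density at most $1/u$. Finally, $\mathbb E[Z_+]=\sup_{0<u\le 1}u\,\widetilde Q_Z(u)$.

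Minkowski sums of measurable sets are analytic subsets of $\mathbb R^{\mathcal T}$, so their probabilities are well defined. The letter $C$ denotes universal constants.

### 1.2. Aim and organization of the paper

Let $G$ be a centered Gaussian vector with Cameron–Martin ball $\mathcal K$. Suppose that $\mathbb P(G\in A_i)\ge\Phi(a_i)$, and let $\lambda_i$ be positive weights with sum $1$. Then, for $h\ge0$,

$$\mathbb P\Big(G\in\sum_i\lambda_iA_i+h\mathcal K\Big)\ge\Phi\Big(\sum_i\lambda_ia_i+h\Big).\tag{1.2}$$

For one set, this is the isoperimetric inequality of Sudakov and Tsirel'son [ST74] and Borell [Bor75]. For $h=0$, it was proved by Ehrhard [Ehr83] for convex sets and by Borell [Bor03] in general. It implies the quantile comparison of [CIS76], which in turn implies the Gaussian bound that [Mar21] sets out to extend. We extend (1.2) itself.

The idea is as follows. A change of probability with bounded entropy can be realized by modifying about $\sqrt n$ observations. A law of large numbers for these few observations makes the modification look like a translation by a multiple of an element of $\mathcal K_n$. This substitute for the Cameron–Martin formula remains valid when the modifications are chosen adaptively (Lemma 4.2). It lets us steer several samples at once towards prescribed sets.

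The steering is a discrete version of the cancellation found by Borell [Bor03], with the discount factor of van Handel's stochastic game [vH18]. The treatment of $h$ is inspired by the proofs of Gaussian isoperimetry in [Bob97] and [BM00]. Sequential couplings go back to Marton [Mrt96]. A related Brunn–Minkowski inequality, in logarithmic form and for Hamming midpoints in the discrete cube, is due to Ollivier and Villani [OV12].

Section 2 states the nonasymptotic inequalities, and Section 3 their consequences under the uniform law of large numbers. The proofs are in Section 4 and Appendix A.

### 1.3. About the corrective term

**Definition 1.1.** — *Let $\varepsilon_k$ be random signs and $U_k$ be uniform on $[0,1]$, all independent and independent of the $X_k$. For $\rho>0$, set*

$$R_\rho:=\Big\|\sum_{k=1}^n\varepsilon_kX_k\mathbb 1_{\rho U_k\le M_k\le\rho}\Big\|,\qquad \Gamma_n(\rho):=\mathbb E[R_\rho].$$

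Thus an observation of norm $M_k\le\rho$ is retained with probability $M_k/\rho$.

**Lemma 1.2.** — *In the iid case, for $0<b\le\rho$,*

$$\Gamma_n(\rho)\le4\,\mathbb E\big\|S_{\lceil nb/\rho\rceil}\big\|+\frac n\rho\,\mathbb E\big[M_1^2\mathbb 1_{M_1>b}\big].$$

*In particular, if $\mathbb E\|S_n\|=o(n)$, then $\Gamma_n(\eta\sqrt n)=o(\sqrt n)$ for every $\eta>0$.*

When $M_k\le1$, the correction to $\sigma_n$ in Talagrand's inequality is of order $(\mathbb E\|S_n\|)^{1/2}$. This is too small for general sets, as the following variation on a classical example (see [LT91, Chapter 1]) shows.

**Example 1.3.** — Let $d\ge20$ and $n\ge d^2$ be integers. Give $\mathbb R^{n^2}$ the norm equal to the sum of the $d$ largest absolute values of the entries. The corresponding $\mathcal T$ consists of the vectors with $d$ entries equal to $\pm1$ and the others equal to $0$. Let $X_k=\eta_ke_{J_k}$, where $e_{J_k}$ is a uniformly chosen basis vector. The independent factor $\eta_k$ equals $\pm1$ with probability $d^2/(2n)$ each, and $0$ otherwise.

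Then $M_k\le1$ and $\sigma_n^2=d^3/n^2\le1$. Since $\|S_j\|\le d+\#\{k<l:J_k=J_l\}$,

$$\mathbb E\|S_j\|\le\min(jd^2/n,\ d+1)\qquad(j\le n).\tag{1.3}$$

Let $A$ be the set of integer vectors whose entries have a nonpositive sum, so that $\mathbb P(S_n\in A)\ge1/2$. An integer vector of norm less than $d$ has fewer than $d$ nonzero entries, so its norm is its $\ell^1$ norm. By the Berry–Esseen theorem,

$$\mathbb P\Big(S_n\in A+\frac d4\mathcal K_n+\frac d4B\Big)\le\mathbb P\Big(\sum_k\eta_k\le\frac d2\Big)\le\Phi(1/2)+\frac1d<\frac34 .\tag{1.4}$$

An enlargement of order $d$ is therefore necessary, although $\sigma_n+(\mathbb E\|S_n\|)^{1/2}=O(\sqrt d)$.

## 2. Isoperimetric and Fuk–Nagaev type inequalities

### 2.1. Inequalities for arbitrary sets

Our main result assumes only independence and (1.1).

**Theorem 2.1.** — *Let $u\in\,]0,1/2]$, and let $\rho>0$ satisfy $\sum_k\mathbb P(M_k>\rho)\le u/2$. Set*

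$$r:=C_0\big(\Gamma_n(\rho)\log(1/u)+\rho\log^2(1/u)\big),$$

*where $C_0$ is a universal constant. Let $A_1,\dots,A_m$ be measurable sets and $a_1,\dots,a_m$ be reals such that $\mathbb P(S_n\in A_i)\ge\Phi(a_i)+u$. Then, for all positive $\lambda_1,\dots,\lambda_m$ with sum $1$ and all $h\ge0$,*

$$\mathbb P\Big(S_n\in\sum_{i=1}^m\lambda_iA_i+h\mathcal K_n+rB\Big)\ge\Phi\Big(\sum_{i=1}^m\lambda_ia_i+h\Big)-u.\tag{2.1}$$

The radius $r$ does not depend on the sets, their number, the weights or $h$. The case $m=1$ extends the quantile comparison of [CIS76]. Let $\mathrm{Lip}$ be the set of measurable $1$-Lipschitz functions from $\ell^\infty(\mathcal T)$ to $\mathbb R$.

**Corollary 2.2.** — *Let $u$ and $r$ be as in Theorem 2.1. Let $Z=F(S_n)$ with $F\in\mathrm{Lip}$, and let $Y$ be standard normal. If $0<u_1\le u_2<1$, $u_1+u<1$ and $u_2>u$, then*

$$Q_Z(u_1+u)-Q_Z(u_2-u)\le\sigma_n\big(Q_Y(u_1)-Q_Y(u_2)\big)+r .$$

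### 2.2. A Fuk–Nagaev type inequality without convexity

For deviations from the mean, the error in probability disappears and the constants are explicit. Put $L_\rho:=\sum_kM_k\mathbb 1_{M_k>\rho}$.

**Theorem 2.3.** — *Let $Z=F(S_n)$ with $F\in\mathrm{Lip}$. For all $\rho>0$ and $u\in\,]0,1]$,*

$$\widetilde Q_{Z-\mathbb E[Z]}(u)\le\sigma_n\sqrt{2\log(1/u)}+4\,\Gamma_n(\rho)+11\rho\log(1/u)+2\,\widetilde Q_{L_\rho}(u).$$

*Hence $Z-\mathbb E[Z]$ exceeds the right-hand side with probability at most $u$.*

Since $-F\in\mathrm{Lip}$, the same bound holds on the left. The constant in the first term is already optimal for real sums.

### 2.3. Application to bounded and power-type envelopes

Let $\omega$ be concave and nondecreasing on $[0,\infty[$, with $\omega(0)=0$ and $\omega(1)=1$. Let $\delta_n\in[1,\sqrt n]$ be the solution of $\delta=\omega(n/\delta)$.

**Corollary 2.4.** — *Consider the iid processes such that $M_1\le1$ and $\mathbb E\|S_j\|\le\omega(j)$ for all $j\le n$.*

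(a) *For each of them, Theorem 2.1 holds with $r=C\delta_n\log^2(1/u)$.*

(b) *If $\delta_n\ge40$, there is one of them for which the conclusion of Theorem 2.1 fails with $r=\delta_n/10$, for every $u\le1/10$.*

For instance, $\omega(j)=j^\alpha$ gives $\delta_n=n^{\alpha/(1+\alpha)}$. The optimality in (b) concerns the worst case at fixed $u$. We do not claim it for each individual process, nor for the power of $\log(1/u)$.

**Example 2.5.** — In the iid case, assume that $\mathbb P(M_1>y)\le y^{-p}$ with $p>2$, and that $\mathbb E\|S_j\|=O(j^\alpha)$ with $1/2\le\alpha<1$. Put

$$\theta:=\frac{\alpha(p-1)}{p-2+\alpha p}\in\ ]1/p,\,1/2[ .$$

Lemma 1.2 with $\rho=n^\theta$ and $b=(n/\rho^2)^{1/(p-2)}$ gives $\Gamma_n(\rho)=O(n^\theta)$. So Theorem 2.1 holds with $r=O(n^\theta\log^2(1/u))$ whenever $2n^{1-p\theta}\le u\le1/2$.

## 3. Under the uniform law of large numbers

In this section $(X_k)_{k\ge1}$ is an iid sequence satisfying (1.1) and

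$$\mathbb E\|S_n\|=o(n).\tag{3.1}$$

Condition (3.1) is automatic in a separable Banach space. We write $\mathbb G_n:=S_n/\sqrt n$.

**Corollary 3.1.** — *There is a sequence $u_n\to0$, depending only on the law of $X_1$, with the following property. If $\mathbb P(\mathbb G_n\in A_i)\ge\Phi(a_i)+u_n$ for $1\le i\le m$, then for all positive weights $\lambda_i$ with sum $1$ and all $h\ge0$,*

$$\mathbb P\Big(\mathbb G_n\in\sum_i\lambda_iA_i+h\mathcal K_1+u_nB\Big)\ge\Phi\Big(\sum_i\lambda_ia_i+h\Big)-u_n .$$

Taking $X_1$ Gaussian in $\mathbb R^d$ and the $A_i$ compact, one recovers (1.2).

The next result replaces the central limit theorem. It says that Lipschitz functionals see the non-Gaussian part of $\mathbb G_n$ only through an average.

**Theorem 3.2.** — *For each $n$, one can define on one probability space a copy of $\mathbb G_n$, a centered Gaussian vector $G_n$ with values in a finite-dimensional subspace of $\ell^\infty(\mathcal T)$, and an integrable random vector $T_n$, such that*

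$$\lim_{n\to\infty}\ \sup_{F\in\mathrm{Lip}}\mathbb E\big|F(\mathbb G_n)-\overline F_n(G_n)\big|=0,\qquad\text{where }\ \overline F_n(x):=\mathbb E[F(x+T_n)].$$

*If $X_1$ is symmetric, $T_n$ can be taken symmetric.*

The map $F\mapsto\overline F_n$ preserves convexity, and evenness in the symmetric case. This transfers Royen's Gaussian correlation inequality [Roy14].

**Corollary 3.3.** — *Assume moreover that $X_1$ is symmetric. There is a sequence $u_n\to0$ such that, for all even convex $F,F'\in\mathrm{Lip}$,*

$$\mathbb P\big(F(\mathbb G_n)\le u_n,\ F'(\mathbb G_n)\le u_n\big)\ge\mathbb P\big(F(\mathbb G_n)\le0\big)\,\mathbb P\big(F'(\mathbb G_n)\le0\big)-u_n .$$

This applies to two simultaneous confidence bands, each described by a function $\sup_t(|x_t|-c_t)$ with $c_t\ge0$. We obtain no rate in Theorem 3.2 or Corollary 3.3.

## 4. Proofs

### 4.1. Preliminaries

Fix $\rho>0$. Let $P_k$ be the law of $X_k\mathbb 1_{M_k\le\rho}$ on the compact metrizable space $\Omega:=[-\rho,\rho]^{\mathcal T}$. Put $\mathbf P:=P_1\otimes\dots\otimes P_n$, and $\Sigma(\mathbf x):=x_1+\dots+x_n$ for $\mathbf x\in\Omega^n$.

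All our couplings are built from independent variables $\zeta_k=(Y_k,Y_k',U_k,U_k')$. The four components are independent, $Y_k$ and $Y_k'$ have law $P_k$, and $U_k$ and $U'_k$ are uniform on $[0,1]$. A sequence is *adapted* if its $k$th term is a measurable function of $\zeta_1,\dots,\zeta_k$. For such a term, $\mathbb E_{k-1}$ denotes integration over $\zeta_k$.

**Lemma 4.1.** — *Let $w:\Omega\to\mathbb R$ be measurable. Set $\nabla w:=w(Y_k')-w(Y_k)$ and $\xi:=\mathbb 1_{U_k\le\nabla w}$. Then $Y_k+\xi(Y_k'-Y_k)$ has density*

$$y\mapsto1+\int\big[w(y)-w(y')\big]_{-1}^{1}\,P_k(dy')$$

*with respect to $P_k$, where $[\,\cdot\,]_{-1}^1$ is the truncation to $[-1,1]$. Moreover $\mathbb E[\xi U_k]=\frac14\mathbb E\min(1,|\nabla w|^2)$.*

*In particular, if $|w|\le1/2$, the density is $1+w-P_kw$, and $\mathbb E[\xi U_k]\le\frac12P_kw^2$.*

*Proof.* — The density of the mass arriving at $y$ is $\int\min(1,(w(y)-w(y'))_+)P_k(dy')$. That of the mass leaving $y$ is the same expression with $w$ replaced by $-w$. Their difference gives the first formula. The second follows by integrating over $U_k$ and using the symmetry of $\nabla w$. □

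The next lemma shows that adaptive replacements act on the sum almost like their conditional means. Its proof combines sequential symmetrization [RST15] with the contraction principle for predictable multipliers (see [KW92]). The domination of an adaptive sample by an independent one appears, in online learning, in [HRS21].

**Lemma 4.2.** — *Let $(\alpha_k)$ be adapted with values in $[-1,1]$. Set $\Delta_k:=\alpha_k(Y_k'-Y_k)$ and $\pi_k:=|\alpha_k|U_k$. Then*

$$\Big\|\sum_k(\Delta_k-\mathbb E_{k-1}\Delta_k)\Big\|\le N+2\rho\sum_k(\pi_k+\mathbb E_{k-1}\pi_k),$$

*where $N\ge0$ satisfies $\mathbb E\,\Theta(N)\le\mathbb E\,\Theta(4R_\rho)$ for every convex nondecreasing $\Theta$.*

*Proof.* — Let $H(\zeta_k):=Y_k\mathbb 1_{\rho U_k\le\|Y_k\|}$, and define $H'(\zeta_k)$ in the same way from $Y_k'$. Both $Y_k-H(\zeta_k)$ and $Y_k'-H'(\zeta_k)$ have norm at most $\rho U_k$. The stated inequality therefore holds with $N:=\|N_H\|+\|N_{H'}\|$, where

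$$N_H:=\sum_k\big(\alpha_kH(\zeta_k)-\mathbb E_{k-1}[\alpha_kH(\zeta_k)]\big).$$

By convexity, it suffices to prove that $\mathbb E\,\Theta(\|N_H\|)\le\mathbb E\,\Theta(2R_\rho)$ for all $\Theta$. The proof for $H'$ is identical.

Take two independent copies $(\zeta_k^+)$ and $(\zeta_k^-)$ of $(\zeta_k)$ and independent signs $(\varepsilon_k)$. Realize $\zeta_k$ as $\zeta_k^{\varepsilon_k}$, and put $a_k^\pm:=\alpha_k(\zeta_1,\dots,\zeta_{k-1},\zeta_k^\pm)$. The unused variables $\zeta_k^{-\varepsilon_k}$ form an independent copy of $(\zeta_k)$, so

$$N_H=\mathbb E\Big[\sum_k\varepsilon_k\big(a_k^+H(\zeta_k^+)-a_k^-H(\zeta_k^-)\big)\ \Big|\ \zeta_1,\dots,\zeta_n\Big].$$

By Jensen's inequality,

$$\mathbb E\,\Theta(\|N_H\|)\le\max_\pm\ \mathbb E\,\Theta\Big(2\Big\|\sum_k\varepsilon_ka_k^\pm H(\zeta_k^\pm)\Big\|\Big).$$

Fix a choice of $\pm$. Let $\tau_k$ be new independent variables, uniform on $[-1,1]$, and set $\theta_k:=\operatorname{sign}(a_k^\pm-\tau_k)$. The average of $\theta_k$ over $\tau_k$ is $a_k^\pm$, so replacing $a_k^\pm$ by $\theta_k$ can only increase the last expectation. Given $\zeta^+$, $\zeta^-$ and $\tau$, the sign $\theta_k$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. The products $\varepsilon_k\theta_k$ are thus conditionally independent uniform signs. Hence $\|\sum_k\varepsilon_k\theta_kH(\zeta_k^\pm)\|$ has the law of $R_\rho$. □

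We shall also use a theorem of Talagrand ([Tal89]; see [LT91, Theorem 6.21]). If $R$ is the norm of a sum of independent centered vectors of norm at most $\rho$, then

$$\mathbb E\exp\Big(\frac{R}{C(\mathbb E[R]+\rho)}\Big)\le2.\tag{4.1}$$

### 4.2. A modified Gaussian mean

Let $K\ge2$, $\varphi:=\Phi'$ and $\chi(v):=\max(v,-K)$. Define $\Psi$ by $\Psi(-\infty)=0$ and

$$\Psi'(v):=\varphi(v)\ \text{ if }v\ge-K,\qquad \Psi'(v):=\varphi(K)e^{K(v+K)}\ \text{ if }v\le-K .$$

Then $\Psi''=-\chi\Psi'$. Since $\Psi'\ge\varphi$ and $\Psi(-K)=\varphi(K)/K$,

$$\Phi\le\Psi\le\Phi+e^{-K^2/2}.\tag{4.2}$$

For a bounded random variable $W$, set $\mathcal M(W):=\Psi^{-1}(\mathbb E\,\Psi(W))$.

**Lemma 4.3.** — (a) *For $\beta\ge0$, one has $\mathcal M(W+\beta)\le\mathcal M(W)+\beta$.*

(b) *Suppose that $W$ takes its values in an interval $I\subset\,]-\infty,K]$ of length at most $1/K$. Set $v:=\mathcal M(W)$, $\mu:=\mathbb E[W]$, $s:=\operatorname{Var}W$ and $\kappa:=\mathbb E|W-\mu|^3$. Then*

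$$\mu-v\ge\tfrac12\chi(v)s-5K^2\kappa .$$

*Proof.* — (a) As $\Psi'$ is log-concave, $p\mapsto\Psi(\Psi^{-1}(p)+\beta)$ has a nonincreasing derivative. Jensen's inequality gives the claim.

(b) On $I$ we have $|\chi|\le K$. Hence $\sup_I\Psi'\le e\inf_I\Psi'$, $|\Psi''|\le K\Psi'$, and $|\Psi'''|\le K^2\Psi'$ almost everywhere. A Taylor expansion at $\mu$ gives $|\Psi(v)-\Psi(\mu)|\le\frac s2\sup_I|\Psi''|$. Since $\sqrt s\le1/(2K)$, it follows that

$$|v-\mu|\le\tfrac e2Ks\le\sqrt s\le\kappa^{1/3}.$$

Thus $\mathbb E|W-v|^3\le8\kappa$ and $(v-\mu)^2\le\frac e2K\kappa$. Now expand the identity $\mathbb E[\Psi(W)-\Psi(v)]=0$ at $v$ and divide by $\Psi'(v)$:

$$\Big|\mu-v-\tfrac12\chi(v)\big(s+(\mu-v)^2\big)\Big|\le\tfrac{8e}6K^2\kappa .$$

The claim follows because $8e/6+e/4\le5$. □

### 4.3. Proofs of Section 2

**Proof of Theorem 2.1.** — Put

$$\eta:=u/8,\qquad K:=\sqrt{2\log(1/\eta)},\qquad\beta:=1/(14K).$$

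Then $K\ge2$ and $K^2\le8\log(1/u)$. Suppose that (2.1) fails. Let $A_0$ be the complement of the Minkowski sum in (2.1), and set $a_0:=-\sum_{i\ge1}\lambda_ia_i-h$ and $\lambda_0:=1$. Then $\mathbb P(S_n\in A_i)\ge\Phi(a_i)+8\eta$ for all $0\le i\le m$.

Truncation at $\rho$ changes these probabilities by at most $4\eta$. By inner regularity, there are compact sets $\mathcal A_i\subset\Omega^n$ such that

$$\Sigma(\mathcal A_i)\subset A_i,\qquad\mathbf P(\mathcal A_i)\ge\Phi(a_i)+3\eta\qquad(0\le i\le m).$$

We shall find points $\mathbf z^i\in\mathcal A_i$ such that

$$\Sigma(\mathbf z^0)-\sum_{i\ge1}\lambda_i\Sigma(\mathbf z^i)\in h\mathcal K_n+C\big(K^2\Gamma_n(\rho)+K^4\rho\big)B.\tag{4.3}$$

For $C_0$ large enough, this contradicts the definition of $A_0$.

*Step 1: the value functions.* Let $d_H$ be the Hamming distance on $\Omega^n$. The function $d_H(\cdot,\mathcal A_i)$ is lower semicontinuous, hence measurable. Define

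$$v_{i,n}(\mathbf x):=K-\beta\,d_H(\mathbf x,\mathcal A_i),\qquad v_{i,k-1}(x_1,\dots,x_{k-1}):=\mathcal M\big(v_{i,k}(x_1,\dots,x_{k-1},Y_k)\big).$$

These functions are bounded and at most $K$. By Lemma 4.3(a) and the monotonicity of $\mathcal M$, changing one argument changes them by at most $\beta$.

Next, $\Psi(v_{i,0})\ge\mathbf P(\mathcal A_i)\Phi(K)\ge\Phi(a_i)+2\eta$. By (4.2), $\Phi(v_{i,0})\ge\Phi(a_i)+\eta$. This implies both $v_{i,0}\ge a_i+2\eta$ and $v_{i,0}\ge-K$. With $h_0:=\min(h,3K)$, we deduce that

$$V_0:=\sum_{i\ge0}\lambda_iv_{i,0}+h_0\ge4\eta.\tag{4.4}$$

*Step 2: the coupling.* We construct adapted samples $\mathbf x^i=(x^i_1,\dots,x^i_n)$, $0\le i\le m$, and a nonincreasing sequence $(h_k)$. From now on, $v_{i,k}$ without arguments stands for $v_{i,k}(x_1^i,\dots,x_k^i)$.

Suppose the construction done up to time $k-1$. Let $f_i=f_{i,k}$ be the function $y\mapsto v_{i,k}(x^i_1,\dots,x^i_{k-1},y)$ minus its $P_k$-mean. Thus $|f_i|\le\beta$. Write $s_i=s_{i,k}:=P_kf_i^2$ and $\chi_i:=\chi(v_{i,k-1})\in[-K,K]$. Define

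$$\begin{aligned}
g_i&:=\tfrac12\chi_i(f_0-f_i)+K(f_0+f_i)\qquad(i\ge1),\\
g_0&:=\sum_{i\ge1}\lambda_ig_i+h_{k-1}f_0,\\
w_i&:=g_i+6K^2f_i|f_i|\qquad(i\ge0).
\end{aligned}$$

We have $|w_i|\le6K\beta+6K^2\beta^2\le1/2$. Using the same $\zeta_k$ for all $i$, set

$$\xi_i:=\mathbb 1_{U_k\le\nabla w_i},\qquad x_k^i:=Y_k+\xi_i(Y_k'-Y_k),\qquad h_k:=h_{k-1}\sqrt{1-s_0}.$$

By Lemma 4.1, the conditional density of $x_k^i$ is $1+w_i-P_kw_i$. Finally, put

$$V_k:=\sum_{i\ge0}\lambda_iv_{i,k}+h_k,\qquad\gamma_k:=\sum_{i\ge1}\lambda_iP_k(f_0+f_i)^2,\qquad e_k:=\sum_{i\ge0}\lambda_is_i .$$

The definitions and the convexity of the square give

$$e_k\le3s_{0,k}+2\gamma_k,\qquad\sum_{i\ge0}\lambda_iP_kw_i^2\le CK^2e_k.\tag{4.5}$$

*Step 3: a submartingale.* By Lemma 4.3(b) and the form of the conditional densities,

$$\mathbb E_{k-1}[v_{i,k}]-v_{i,k-1}\ge\tfrac12\chi_is_i+P_k(g_if_i)+K^2P_k|f_i|^3 .$$

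The choice of the $g_i$ yields the identity

$$\begin{aligned}\sum_{i\ge0}\lambda_iP_k(g_if_i)&=\sum_{i\ge1}\lambda_iP_k\big(g_i(f_0+f_i)\big)+h_{k-1}s_0\\&=\tfrac12\sum_{i\ge1}\lambda_i\chi_i(s_0-s_i)+K\gamma_k+h_{k-1}s_0 .\end{aligned}$$

Moreover $h_k-h_{k-1}\ge-\frac12h_{k-1}(s_0+s_0^2)$, and $\frac12h_{k-1}s_0^2\le\frac32K\beta\,P_k|f_0|^3\le K^2P_k|f_0|^3$. When we add these relations, the terms $\chi_is_i$ with $i\ge1$ cancel. Since $\chi(v)\ge v$, we obtain

$$\mathbb E_{k-1}[V_k]-V_{k-1}\ge\frac{s_0}2\Big(\sum_{i\ge0}\lambda_i\chi_i+h_{k-1}\Big)+K\gamma_k\ge\frac{s_0}2V_{k-1}+K\gamma_k.\tag{4.6}$$

Let $D_k:=\prod_{j\le k}(1+s_{0,j}/2)^{-1}$. This sequence is predictable and nonincreasing. By (4.6),

$$\mathbb E_{k-1}[D_kV_k]\ge D_{k-1}V_{k-1}+KD_k\gamma_k .$$

Together with (4.4), this shows that

$$\Xi:=D_n\Big(V_n-K\sum_k\gamma_k\Big)\quad\text{satisfies}\quad\mathbb E[\Xi]\ge4\eta .$$

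Since $V_n\le5K$, we have $\Xi\le5KD_n\le5K$. The event $\mathcal G:=\{\Xi\ge2\eta\}$ therefore satisfies

$$\mathbb P(\mathcal G)\ge\frac{2\eta}{5K}\ge e^{-K^2}.\tag{4.7}$$

On $\mathcal G$ we have $V_n>0$, $\sum_k\gamma_k\le5$ and $D_n\ge e^{-K^2}$. The last bound gives $\sum_ks_{0,k}\le4K^2$. By (4.5) and the definition of $v_{i,n}$, it follows that on $\mathcal G$,

$$\sum_ke_k\le CK^2,\qquad\sum_{i\ge0}\lambda_i\,d_H(\mathbf x^i,\mathcal A_i)\le\frac{5K}\beta=70K^2.\tag{4.8}$$

*Step 4: the discrepancy between the sums.* Set

$$\Delta_k:=x_k^0-\sum_{i\ge1}\lambda_ix_k^i=\alpha_k(Y_k'-Y_k),\qquad\alpha_k:=\xi_0-\sum_{i\ge1}\lambda_i\xi_i\in[-1,1].$$

The function $w_0-\sum_{i\ge1}\lambda_iw_i-h_{k-1}f_0$ has $L^1(P_k)$ norm at most $6K^2e_k$. Hence

$$\|\mathbb E_{k-1}\Delta_k-b_k\|\le12K^2\rho\,e_k,\qquad\text{where }\ b_k:=h_{k-1}\int f_{0,k}(y)\,y\,P_k(dy).\tag{4.9}$$

For every outcome, $\sum_kb_k\in h\mathcal K_n$. Indeed, freeze the outcome, and let $\phi_k$ equal $h_{k-1}f_{0,k}$ on $\Omega$ and $0$ elsewhere. Then $\sum_kb_k=\mathbb E[\xi S_n]$ with $\xi:=\sum_k(\phi_k(X_k)-\mathbb E\,\phi_k(X_k))$, and

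$$\mathbb E[\xi^2]\le\sum_kh_{k-1}^2s_{0,k}=h_0^2-h_n^2\le h^2 .$$

We now apply Lemma 4.2. By Lemma 4.1 and (4.5),

$$\mathbb E_{k-1}\pi_k\le\sum_{i\ge0}\lambda_i\mathbb E_{k-1}[\xi_iU_k]\le CK^2e_k .$$

As $e^y\le1+2y$ on $[0,1]$, the variable $\exp(\sum_k\pi_k-2\sum_k\mathbb E_{k-1}\pi_k)$ has mean at most $1$. By this fact and by (4.1), each of the inequalities

$$\sum_k\pi_k\le2\sum_k\mathbb E_{k-1}\pi_k+2K^2,\qquad N\le CK^2\big(\Gamma_n(\rho)+\rho\big)$$

fails with probability at most $e^{-2K^2}$. By (4.7), both hold at some outcome in $\mathcal G$. At this outcome, Lemma 4.2, (4.8) and (4.9) give

$$\Sigma(\mathbf x^0)-\sum_{i\ge1}\lambda_i\Sigma(\mathbf x^i)=\sum_k\Delta_k\in h\mathcal K_n+C\big(K^2\Gamma_n(\rho)+K^4\rho\big)B .$$

Replace each $\mathbf x^i$ by a point $\mathbf z^i\in\mathcal A_i$ nearest in Hamming distance. By (4.8), the left-hand side moves by at most $140K^2\rho$ in norm. This proves (4.3) and the theorem. □

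**Proof of Corollary 2.2.** — Apply Theorem 2.1 with $m=1$, $A_1=\{F\le Q_Z(u_2-u)\}$, $a_1=Q_Y(u_2)$ and $h=Q_Y(u_1)-Q_Y(u_2)$. The enlarged set has probability at least $1-u_1-u$, and on it $F\le Q_Z(u_2-u)+h\sigma_n+r$. □

**Proof of Theorem 2.3.** — Truncation at $\rho$ changes $Z$ by at most $L_\rho$, and its mean by at most $\mathbb E[L_\rho]\le\widetilde Q_{L_\rho}(u)$. This accounts for the last term. By Section 1.1, it then suffices to prove the following. For any law $\mathbf Q$ on $\Omega^n$ with $d\mathbf Q/d\mathbf P\le1/u$, there is an adapted sample $\mathbf x$ of law $\mathbf Q$ such that

$$\mathbb E\Big\|\sum_k(x_k-Y_k)\Big\|\le\sigma_n\sqrt{2\log(1/u)}+4\Gamma_n(\rho)+11\rho\log(1/u).\tag{4.10}$$

Given $x_1,\dots,x_{k-1}$, let $q_k$ be the conditional density of the $k$th coordinate under $\mathbf Q$, with respect to $P_k$. Put

$$\psi(y):=(1+y)\log(1+y)-y,\qquad \mathcal H:=\sum_kP_k\psi(q_k-1).$$

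Let $\alpha_k:=\mathbb 1_{U_k\le\nabla q_k}$ and $\Delta_k:=\alpha_k(Y_k'-Y_k)$. By Lemma 4.1, the density of $Y_k+\Delta_k$ is within $\mathbb E_{k-1}(|\nabla q_k|-1)_+$ of $q_k$ in $L^1(P_k)$. A maximal coupling, realized with $U_k'$, gives $x_k=Y_k+\Delta_k+\Delta_k'$ with conditional density $q_k$ and

$$\mathbb E_{k-1}\|\Delta'_k\|\le\rho\,\mathbb E_{k-1}(|\nabla q_k|-1)_+ .$$

Then $\mathbf x$ has law $\mathbf Q$. By the chain rule for relative entropy, $\mathbb E[\mathcal H]\le\log(1/u)$.

Consider the even convex function $\Lambda(y):=\frac12\min(1,y^2)+(|y|-1)_+$. Lemmas 4.1 and 4.2 give

$$\mathbb E\Big\|\sum_k\big(x_k-Y_k-\mathbb E_{k-1}[x_k-Y_k]\big)\Big\|\le4\Gamma_n(\rho)+2\rho\sum_k\mathbb E\,\Lambda(\nabla q_k).\tag{4.11}$$

The classical bound $\psi(y)\ge y^2/(2+2y/3)$, valid for $y\ge-1$, implies $\Lambda(2y)\le5\psi(y)$. For $y\le1/2$, use $\Lambda(2y)\le2y^2$. For $y\ge1/2$, use $(2y-\frac12)(2+\frac23y)\le5y^2$. By convexity,

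$$\mathbb E_{k-1}\Lambda(\nabla q_k)\le P_k\Lambda\big(2(q_k-1)\big)\le5P_k\psi(q_k-1).$$

So the right-hand side of (4.11) is at most $4\Gamma_n(\rho)+10\rho\log(1/u)$.

It remains to bound $\sum_k\mathbb E_{k-1}[x_k-Y_k]=\sum_k\int(q_k(y)-1)\,y\,P_k(dy)$. Young's inequality $yz\le\psi(y)+e^z-1-z$ shows that, for $0<\theta<3/\rho$, each coordinate of this vector is bounded in absolute value by

$$\frac{\mathcal H}\theta+\frac{\theta\sigma_n^2}{2(1-\theta\rho/3)} .$$

The infimum over $\theta$ is $\sigma_n\sqrt{2\mathcal H}+\rho\mathcal H/3$. Taking expectations and using Jensen's inequality gives (4.10). □

**Proof of Corollary 2.4.** — (a) Lemma 1.2 with $b=1$ and $\rho=\delta_n$ gives $\Gamma_n(\delta_n)\le4\omega(2n/\delta_n)\le8\delta_n$.

(b) Take Example 1.3 with $d=\lfloor\delta_n/2\rfloor$. By concavity, $\omega(j)\ge\min(j\delta_n^2/n,\delta_n)$, so (1.3) gives $\mathbb E\|S_j\|\le\omega(j)$. Choose $m=1$, $A_1=A$, $a_1=\Phi^{-1}(2/5)$ and $h=d/4\ge5$. The right-hand side of (2.1) then exceeds $3/4$. Since $\delta_n/10\le d/4$, (1.4) shows that (2.1) fails. □

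### 4.4. Proofs of Section 3

**Proof of Corollary 3.1.** — Fix $u\in\,]0,1/2]$. Take $\rho=\eta\sqrt n$, where $\eta>0$ satisfies $C_0\eta\log^2(1/u)\le u/2$. Then $n\mathbb P(M_1>\rho)\to0$ by (1.1), and $\Gamma_n(\rho)=o(\sqrt n)$ by Lemma 1.2. For large $n$, Theorem 2.1 therefore applies with $r\le u\sqrt n$. Let $u=u_n$ tend to $0$ slowly enough. □

The next fact is classical. A short proof is given in Appendix A.

**Lemma 4.4.** — *Under (1.1) and (3.1), the set $\{X_{1,t}:t\in\mathcal T\}$ is relatively compact in $L^2$.*

**Proof of Theorem 3.2.** — Fix $\eta>0$. Choose an increasing sequence of finite partitions which generates the $\sigma$-field, each partition being invariant under $x\mapsto-x$. By martingale convergence and Lemma 4.4, one of them satisfies

$$\sup_t\mathbb E[\widehat X_{1,t}^2]\le\eta^2,$$

where $\widehat X_k$ is $X_k$ minus its conditional expectation given its cell. The $\widehat X_k$ satisfy (1.1) and (3.1), and they are symmetric if $X_1$ is.

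Let $p_1,\dots,p_J$ be the positive cell probabilities, and let $\mu_j$ be the mean of $X_1$ given the $j$th cell. For each $j$, take an iid sequence $(X^{(j)}_l)_{l\ge1}$ with the law of $X_1-\mu_j$ given that cell. Let $\nu$ and $\nu'$ be multinomial vectors with parameters $n$ and $(p_j)$. All these objects are taken independent. Set

$$T(\nu):=n^{-1/2}\sum_j\sum_{l\le\nu_j}X_l^{(j)} .$$

Then $T(\nu)$ has the law of $n^{-1/2}\sum_{k\le n}\widehat X_k$. Since $\sum_jp_j\mu_j=0$, we can realize

$$\mathbb G_n=n^{-1/2}\sum_j(\nu_j-np_j)\mu_j+T(\nu).$$

By the finite-dimensional central limit theorem, the first term can be coupled, with an $L^1$ error tending to $0$, to a centered Gaussian vector $G_n$ in the span of the $\mu_j$. We take this coupling independent of $\nu'$ and of the sequences $X^{(j)}$.

Let $\omega_j(l):=\mathbb E\|X_1^{(j)}+\dots+X_l^{(j)}\|$, which is nondecreasing in $l$. By Jensen's inequality, $\mathbb E\,\omega_j(\nu_j)\le\mathbb E\|\sum_{k\le n}\widehat X_k\|=o(n)$. Hence $\omega_j(l)=o(l)$. As $\mathbb E|\nu_j-\nu_j'|\le\sqrt n$, we get

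$$\mathbb E\|T(\nu)-T(\nu')\|\le n^{-1/2}\sum_j\mathbb E\,\omega_j(|\nu_j-\nu_j'|)\longrightarrow0 .$$

So $T_n:=T(\nu')$ is independent of $G_n$, and $\mathbb E\|\mathbb G_n-G_n-T_n\|\to0$.

Finally, Theorem 2.3 and the formula for $\mathbb E[Z_+]$ in Section 1.1 give

$$\mathbb E|Z-\mathbb E[Z]|\le2\big(\sigma_n+4\Gamma_n(\rho)+11\rho+2\mathbb E[L_\rho]\big).$$

Apply this to the $\widehat X_k$ with $\rho=\eta\sqrt n$. Both $\Gamma_n(\rho)$ and $\mathbb E[L_\rho]$ are $o(\sqrt n)$. Therefore

$$\mathbb E|F(x+T_n)-\overline F_n(x)|\le24\eta+o(1),$$

uniformly in $x$ and in $F\in\mathrm{Lip}$. Conditioning on $G_n$, we obtain

$$\limsup_{n\to\infty}\ \sup_{F\in\mathrm{Lip}}\mathbb E|F(\mathbb G_n)-\overline F_n(G_n)|\le24\eta .$$

Letting $\eta$ tend to $0$ slowly with $n$ completes the proof. □

**Proof of Corollary 3.3.** — Choose positive $\theta_n\to0$ such that $\theta_n^2$ bounds the supremum in Theorem 3.2. Then $|F(\mathbb G_n)-\overline F_n(G_n)|\le\theta_n$ outside an event of probability at most $\theta_n$, and likewise for $F'$.

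Royen's theorem [Roy14] states that two closed symmetric convex sets are nonnegatively correlated under any finite-dimensional centered Gaussian law. We apply it to $\{\overline F_n\le\theta_n\}$ and $\{\overline{F'}_n\le\theta_n\}$:

$$\begin{aligned}\mathbb P\big(F(\mathbb G_n)\le2\theta_n,\ F'(\mathbb G_n)\le2\theta_n\big)&\ge\mathbb P\big(\overline F_n(G_n)\le\theta_n\big)\,\mathbb P\big(\overline{F'}_n(G_n)\le\theta_n\big)-2\theta_n\\&\ge\mathbb P\big(F(\mathbb G_n)\le0\big)\,\mathbb P\big(F'(\mathbb G_n)\le0\big)-4\theta_n .\end{aligned}$$

Take $u_n=4\theta_n$. □

## Appendix A. Additional proofs

**Proof of Lemma 1.2.** — By the triangle inequality, the terms with $M_k>b$ contribute at most $(n/\rho)\mathbb E[M_1^2\mathbb 1_{M_1>b}]$. By the contraction principle, the others contribute at most

$$\mathbb E\Big\|\sum_k\varepsilon_kX_k\mathbb 1_{\rho U_k\le b}\Big\|=\mathbb E\,\mathcal R(\nu).$$

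Here $\nu$ is binomial with parameters $n$ and $b/\rho$, and $\mathcal R(l):=\mathbb E\|\sum_{k\le l}\varepsilon_kX_k\|$. The function $\mathcal R$ is nondecreasing and subadditive. With $j=\lceil nb/\rho\rceil$, this gives

$$\mathbb E\,\mathcal R(\nu)\le(1+\mathbb E[\nu]/j)\,\mathcal R(j)\le2\mathcal R(j)\le4\,\mathbb E\|S_j\| .$$

For the last assertion, take $\rho=\eta\sqrt n$, and let first $n$ and then $b$ tend to infinity. □

**Proof of Lemma 4.4.** — Let $P$ be the law of $X_1$ and let $(t_l)$ be a sequence in $\mathcal T$. Along a subsequence, the coordinate $x\mapsto x_{t_l}$ converges weakly in $L^2(P)$ to some $f$. Set $f_l(x):=x_{t_l}-f(x)$. Weak limits preserve almost sure inequalities, so

$$|f_l(X_1)|\le2M_1,\qquad\sum_{k\le n}f_l(X_k)\le2\|S_n\|.$$

Along a further subsequence, $p_l:=1+\mathbb 1_{f_l>0}$ converges weakly to some $p$ with values in $[1,2]$, and $(f_l)_+$ converges weakly to some $g\ge0$. Then $f_lp_l=f_l+(f_l)_+$ also converges weakly to $g$.

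Multiply the second inequality above by $\prod_{k\le n}p_l(X_k)$ and let $l\to\infty$. Tensor products of weakly convergent sequences converge weakly, so

$$\sum_{k\le n}\frac{g(X_k)}{p(X_k)}\le2\|S_n\|\quad\text{almost surely.}$$

Thus $n\,Pg\le4\,\mathbb E\|S_n\|$ for all $n$, and $Pg=0$ by (3.1). Since $Pf_l=0$, we get $P|f_l|=2P(f_l)_+\to0$. By domination, $f_l\to0$ in $L^2(P)$. □
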